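# Approximate Feedback Linearization of Volterra Hyperbolic PDEs with Lipschitz Data: Sharp Rank and Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a linearizing boundary controller must know about a transport PDE whose Volterra nonlinearity has order $N\ge2$ and bounded Lipschitz coefficients. On Lipschitz states of small amplitude, the best uniform approximation of the exact feedback by a sum of $p$ products, each a function of the plant times a function of the state, has error of exact order $p^{-(3N+1)/(2N)}$. The best $p$-bit description of the plant has the same order of error. For truncations of the feedback of order at least $N$, no smallness is needed. The rate is also a closed-loop limit. For small Lipschitz initial states and fixed $T\in(1,2)$, it is the order of the smallest residual after time $T$ that a deterministic causal controller, adaptive or not, can guarantee from $p$ prior bits about the plant.

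## 1 Introduction

This paper builds on three papers of Krstic about a transport PDE with a spatial Volterra nonlinearity. The first [1] linearizes the PDE exactly by backstepping. The second [2] truncates the resulting infinite series. The third [3], following the approach of [4], treats the truncated feedback as one operator of plant and state, proves that it is Lipschitz, and replaces it by a neural operator with both inputs.

Once plant and state are arguments of one operator, we can ask how much information about the plant has to reach the feedback loop. A two-branch MIONet [5] computes $\sum_{i\le p}a_i(\mathbf f)b_i(u)$, so the plant $\mathbf f$ enters through $p$ numbers. In a controller selected from a table, it enters through $p$ bits. How large must $p$ be for accuracy $\varepsilon$?

A plant of order $N$ contains a Lipschitz function of $N+1$ variables. The Lipschitz theorem of [3] and classical entropy bounds [6] therefore give $O(\varepsilon^{-(N+1)})$ bits. The strongest general tool we know is the theorem of Li and Zhang [7], improving Cohen and DeVore [8], that holomorphic maps almost preserve the decay exponent of Kolmogorov widths. Applied in the state variable, it gives $p\le\varepsilon^{-1-o(1)}$. Lower bounds are known for general operator classes [9, 10] and for some semilinear parabolic solution operators [11]. Measuring systems by their entropy goes back to Zames [12]; see [13] for nonlinear systems with fading memory. We know of no earlier lower bound for the linearizer.

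On Lipschitz states of small amplitude, the answer is
$$p\asymp\varepsilon^{-2N/(3N+1)},$$
and the exponent is below $2/3$ for every $N$. At $N=3$, the order simulated in [3], the plant takes on the order of $\varepsilon^{-4}$ bits, one state profile takes $\varepsilon^{-1}$, and the entire feedback law takes $\varepsilon^{-3/5}$.

The exponent comes from a count. At resolution $1/m$, the kernel of order $N$ has $p=m^N$ cells, and each can change the control by about $m^{-2N-1}$. A state has only $O(m)$ signs with which to align these changes. For a typical sign pattern it collects $m^{(N+1)/2}$ of them, for a total of $p^{-(3N+1)/(2N)}$. The main difficulty is that the exact feedback has kernels of every order, even for a quadratic plant. We show that the higher kernels have enough mixed smoothness to leave the rate unchanged, with no logarithmic loss.

For plants of order $N$ with bounded Lipschitz coefficients, and Lipschitz states of small amplitude, we prove:

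(i) matching bounds for rank and bits, and a strictly worse lower bound for every method that reads the plant through $p$ fixed linear measurements;

(ii) the existence of surrogates that attain the optimal rate and have the small gain assumed in [3];

(iii) matching closed-loop bounds, at each settling time in $(1,2)$, over all deterministic causal controllers with $p$ prior bits.

Sections 2–4 state and prove the approximation rates (Theorem 1). Section 5 gives the surrogates (Theorem 2). Sections 6–8 treat the closed loop (Theorem 3), and Section 9 concludes.

## 2 Operator Definition

The plant is
$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0,$$
$$F[u](x)=\sum_{n=2}^N\int_{0\le\xi_n\le\dots\le\xi_1\le x}f_n(x,\xi)\prod_{i=1}^nu(\xi_i)\,d\xi .\tag{1}$$
As in [2], no condition is imposed at the outflow end $x=0$. A solution on a finite time interval is a bounded measurable function satisfying, pointwise,
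$$u(x,t)=\bar u(x+t)+\int_{(x+t-1)_+}^tF[u(\cdot,s)](x+t-s)\,ds,\tag{2}$$
where $\bar u(y)=u_0(y)$ for $y\le1$ and $\bar u(y)=U(y-1)$ for $y>1$. For finite $N$ and given $U$, solutions are unique by Gronwall's inequality.

**Definition 1 (Admissible classes).** For $2\le N<\infty$, the class $\mathcal F_N$ consists of the tuples $\mathbf f=(f_2,\dots,f_N)$ with $\|f_n\|_\infty\le B_f$ and $\operatorname{Lip}(f_n)\le L_f$ on $[0,1]^{n+1}$. The class $\mathcal F_\infty$ consists of the sequences for which both quantities are at most $D_fn!/\rho_f^{n-1}$. The state class is
$$\mathcal V(R,L_u)=\{u:\ \|u\|_\infty\le R,\ \operatorname{Lip}(u)\le L_u\}.$$
All parameters are positive.

The classes $\mathcal F_N$ and $\mathcal V$ are those of [3]. Let $\Lambda\ge1$ be the least number with $\|f_n\|_\infty,\operatorname{Lip}(f_n)\le n!\Lambda^n$ throughout the plant class, and set
$$\Gamma=80\Lambda^2,\qquad\kappa=48\Gamma^2,\qquad R_*=\frac1{8\kappa}.$$

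The transformation $w=u-K[u]$ of [1] satisfies $w_t=w_x$ and $K[u](0)=0$. These properties force $w(x,t)=u(0,t+x)$. We take this predictor form, familiar from delay compensation [14], as the definition.

Put $\tilde f_n(x,\xi)=f_n(x,\xi^\downarrow)/n!$, where $\xi^\downarrow$ is the decreasing rearrangement. Extend $\tilde f_n$ to $\mathbb R^{n+1}$ by projecting onto the cube. Sorting and projection are 1-Lipschitz, so the supremum and Lipschitz constant of $\tilde f_n$ are at most $\Lambda^n$.

In the coordinate $y=x+t$, the evolution from a state $u$ on $0\le t\le y\le1$ is
$$v(y,t)=u(y)+\int_0^t\sum_{n=2}^N\int_{[s,y]^n}\tilde f_n(y-s,\eta-s\mathbf 1)\prod_{i=1}^nv(\eta_i,s)\,d\eta\,ds.\tag{3}$$
Lemma 1 solves (3) for $\|u\|_\infty\le R_*$. The transformation and the exact feedback are
$$K[u](x)=u(x)-v(x,x),\qquad\mathcal U(\mathbf f,u)=K[u](1).\tag{4}$$
The truncation $\mathcal U_J$ is the sum of the terms of $\mathcal U$ of degree at most $J$ in $u$. It is defined for every bounded $u$. The operator learned in [3] is $\mathcal U_N$.

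**Definition 2 (Optimal errors).** With suprema over $\mathcal F_N\times\mathcal V(R,L_u)$, let
$$d_p=\inf_{a_i,b_i}\sup\Big|\mathcal U(\mathbf f,u)-\sum_{i=1}^pa_i(\mathbf f)b_i(u)\Big|,\qquad e_p=\inf_{\mathsf e,\Psi}\sup\big|\mathcal U(\mathbf f,u)-\Psi(\mathsf e(\mathbf f),u)\big|.$$
Here $a_i,b_i,\Psi$ are arbitrary real functions, and $\mathsf e$ is an arbitrary map into $\{0,1\}^p$. Define $d_p^{\rm lin}$ like $e_p$, with $\mathsf e$ a linear map into $\mathbb R^p$.

## 3 Theorem: Sharp Rank and Bit Rates

**Theorem 1 (Complexity of the linearizer).** Let $0<R\le R_*$ and $L_u>0$.

(a) For $2\le N<\infty$, put $\alpha=\frac32+\frac1{2N}$. There are $c,C>0$, depending only on $N$ and the class parameters, such that for all $p\ge1$,
$$cp^{-\alpha}\le d_p\le Cp^{-\alpha},\qquad cp^{-\alpha}\le e_p\le Cp^{-\alpha},\tag{5}$$
$$d_p^{\rm lin}\ge c\,p^{-1-1/N}(\log 2p)^{-N/2}.\tag{6}$$

(b) If $\mathcal U$ is replaced by $\mathcal U_J$, with $N\le J<\infty$, then (a) holds for every $R>0$, with constants that also depend on $J$.

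(c) On $\mathcal F_\infty$, both $d_p$ and $e_p$ equal $p^{-3/2+o(1)}$ as $p\to\infty$.

For the upper bounds, we expand the feedback over trees (Section 4.1), estimate its Haar blocks (Section 4.2), and compress the blocks within a common budget (Sections 4.3–4.4). All lower bounds come from one family of plants (Section 4.5).

**Remark 1.** Since $1+1/N<\alpha$, the optimal rate requires a nonlinear encoding of the plant. No decoder attains it from $p$ fixed samples or basis coefficients of $\mathbf f$.

**Remark 2.** The lower bound extends beyond sums of products. Suppose an architecture passes the plant through a vector in $[-1,1]^p$, and its output is Lipschitz in that vector with a constant polynomial in $p$. Rounding each coordinate to $O(\log p)$ bits changes the output by at most $p^{-2}$. By (5), its error is at least $c(p\log p)^{-\alpha}$ for large $p$.

## 4 Proof of Theorem 1

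We use four published inequalities.

- **Pajor–Tomczak-Jaegermann [15], dual form.** Let $E$ be a finite-dimensional Euclidean space with a second norm $\|\cdot\|$, and let $g$ be a standard Gaussian vector in $E$. For each integer $q\ge0$, there is a subspace $S$ of dimension at most $q$ such that $\inf_{\hat h\in S}\|h-\hat h\|\le C(q+1)^{-1/2}\,\mathbb E\|g\|\,\|h\|_2$ for all $h\in E$. The constant is absolute.
- **Carl [16].** For a compact subset of a Banach space, let $d_k$ be its Kolmogorov $k$-width and $e_k$ the infimal radius of a cover by $2^k$ balls. For $r>0$, we have $(n+1)^re_n\le C_r\max_{0\le k\le n}(k+1)^rd_k$.
- **Bohnenblust–Hille [17].** Every real array $a$ indexed by $\{1,\dots,m\}^N$ satisfies $\|a\|_{2N/(N+1)}\le C_N\max_{z_l\in\{\pm1\}^m}|\langle a,z_1\otimes\dots\otimes z_N\rangle|$.
- **Bonami [18].** A polynomial $X$ of degree at most $N$ in independent uniform signs satisfies $\|X\|_{L^q}\le(q-1)^{N/2}\|X\|_{L^2}$ for $q\ge2$.

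### 4.1 Tree Expansion of the Feedback

A *tree* is a finite plane rooted tree whose root is internal and whose internal vertices $\nu$ have $n_\nu\in[2,N]$ children. A tree with $n$ leaves has at most $2n-2$ edges. There are at most $4^k$ plane rooted trees with $k$ edges, so there are at most $16^n$ trees with $n$ leaves.

Give leaf $l$ the position $y_l=\xi_l$. Give each internal vertex a position $y_\nu$ and a time $s_\nu$. Let $s_\nu^+$ be the time of its parent. At the root, set $y_\nu=y$ and $s_\nu^+=t$. Define
$$g_\nu=\mathbf 1_{\{s_\nu\le s_\nu^+\}}\ \tilde f_{n_\nu}\big(y_\nu-s_\nu,(y_c-s_\nu)_c\big)\prod_c\mathbf 1_{[s_\nu,y_\nu]}(y_c),$$
where $c$ runs over the children of $\nu$. For a tree $\mathfrak t$, put
$$h_{\mathfrak t}^{y,t}(\xi)=\int\prod_\nu g_\nu\,d\theta .$$
Here $\theta$ lists all times and all non-root internal positions, each ranging over $[0,1]$.

**Lemma 1 (Tree expansion).** For $\|u\|_\infty\le R_*$, the unique solution of (3) bounded by $2R_*$ is
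$$v(y,t)=u(y)+\sum_{n\ge2}\ \sum_{\mathfrak t\text{ with }n\text{ leaves}}\langle h_{\mathfrak t}^{y,t},u^{\otimes n}\rangle .$$
The maps $G=F$, $K$ and $\mathcal U(\mathbf f,\cdot)$ satisfy
$$G(0)=0,\qquad\|G(u)-G(\tilde u)\|_\infty\le\kappa r\|u-\tilde u\|_\infty\quad\text{if }\|u\|_\infty,\|\tilde u\|_\infty\le r\le R_*.\tag{7}$$
For $F$, this holds up to $r=2R_*$.

*Proof.* We have $|h_{\mathfrak t}^{y,t}|\le\prod_\nu\Lambda^{n_\nu}\le\Lambda^{2n}$. The sum over trees therefore converges absolutely, and is bounded by $\sum_{n\ge2}(\Gamma R_*)^n\le R_*$. Substitution into (3) reproduces the series, because a tree is a root with an ordered list of children, each a leaf or a tree.

Consider any series starting at degree two whose term of degree $n$ comes from an $n$-linear map of norm at most $2(2\Gamma)^n$. On the ball of radius $r\le2R_*$, its Lipschitz constant is at most
$$\sum_{n\ge2}2n(2\Gamma)^nr^{n-1}\le48\Gamma^2r=\kappa r.\tag{8}$$
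This gives (7). It also makes (3) a contraction on functions bounded by $2R_*$, which gives uniqueness. ∎

Let $h_n$ be the symmetrization of $-\sum_{\mathfrak t}h_{\mathfrak t}^{1,1}$, summed over trees with $n$ leaves. Then
$$\mathcal U(\mathbf f,u)=\sum_{n\ge2}\langle h_n,u^{\otimes n}\rangle .$$

### 4.2 Decay of the Haar Blocks

Put $\delta=1/(2N)$ if $N$ is finite. If $N=\infty$, fix any $\delta\in(0,1/4]$. Let $\ell=\max(1,L_u/R)$, and choose $j_0\ge1$ with
$$\sum_{j>j_0}(\ell\,2^{-\delta j})^{1/4}\le1.\tag{9}$$

Let $P_j$ denote averaging over dyadic intervals of length $2^{-j}$. Set $H_0=P_{j_0}$ and $H_j=P_j-P_{j-1}$ for $j>j_0$. These are mutually orthogonal projections indexed by $\mathbb L=\{0,j_0+1,j_0+2,\dots\}$, and their sum is the identity.

For $j>0$, on a dyadic interval of length $2^{1-j}$, the function $H_jg$ equals plus or minus half the difference of the averages of $g$ over the two halves. Hence every $H_j$ is a contraction on $L^\infty$, and $\|H_jg\|_\infty\le2^{-j}\operatorname{Lip}(g)$ for $j>0$.

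For $\mathbf j\in\mathbb L^n$, write $H_{\mathbf j}=H_{j_1}\otimes\dots\otimes H_{j_n}$ and $|\mathbf j|=\sum_lj_l$. Let $|\mathbf j|_0$ count the nonzero entries. Let $j_1^*\ge j_2^*\ge\cdots$ be the sorted entries, padded with zeros. Throughout, $n$ denotes the length of $\mathbf j$.

The next lemma uses the order of the plant to control kernels of every order.

**Lemma 2 (Block decay).** For all $n\ge2$ and $\mathbf j\in\mathbb L^n$,
$$\|H_{\mathbf j}h_n\|_2\le\Gamma^n2^{-\varrho(\mathbf j)},\qquad\varrho(\mathbf j):=j_1^*+\frac1N\sum_{l>N}j_l^* .$$
For $N=\infty$, read $\varrho(\mathbf j)=j_1^*$.

*Proof.* Fix a tree and fix $\theta$. Each leaf variable occurs only in the factor of its parent, so $H_{\mathbf j}$ acts factor by factor. Write $Hg_\nu$ for its action on $g_\nu$.

For a leaf $l$ with parent $\nu$, define $\psi_l(\xi_l;\theta)$ as follows. It equals $1$ if $j_l=0$, or if the dyadic interval of length $2^{1-j_l}$ containing $\xi_l$ has $s_\nu$ or $y_\nu$ in its interior. Otherwise it equals $2^{-j_l}$.

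In the latter case, $g_\nu$ is $\Lambda^{n_\nu}$-Lipschitz in $\xi_l$ inside that interval. Apply $H_{j_l}$ first, and then the contractions in the other variables. This gives $|Hg_\nu|\le\Lambda^{n_\nu}\psi_l$ almost everywhere, for every leaf $l$ of $\nu$. Since $\nu$ has at most $N$ leaves and $\psi_l\le1$,
$$|Hg_\nu|\le\Lambda^{n_\nu}\prod_{l\text{ leaf of }\nu}\psi_l^{1/N}.$$

At most two intervals are exceptional for each leaf. As $N\ge2$,
$$\int_0^1\psi_l^{2/N}d\xi_l\le2^{-2j_l/N}+4\cdot2^{-j_l}\le5\cdot2^{-2j_l/N}.$$
Thus, uniformly in $\theta$,
$$\|Hg_\nu\|_2\le\Lambda^{n_\nu}\prod_{l\text{ leaf of }\nu}\sqrt5\,2^{-j_l/N}.\tag{10}$$

Choose a leaf $l_*$ of level $j_1^*$, with parent $\nu_*$. For each fixed $\xi_{l_*}$,
$$\int\psi_{l_*}\,d\theta\le5\cdot2^{-j_1^*}.\tag{11}$$
Indeed, $s_{\nu_*}$ is an integration variable. The position $y_{\nu_*}$ is either an integration variable or the endpoint $1$, which is interior to no dyadic interval.

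Freeze the leaf variables of $\nu_*$, and apply Minkowski's inequality in all other leaf variables. Use (10) for $\nu\ne\nu_*$ and (11) for $\nu_*$. At most $N$ leaves are frozen, so the remaining levels sum to at least $\sum_{l>N}j_l^*$. The resulting bound is uniform in the frozen variables, and gives
$$\|H_{\mathbf j}h_{\mathfrak t}^{1,1}\|_2\le(5\Lambda^2)^n2^{-\varrho(\mathbf j)}.$$
The right side is invariant under permutations of $\mathbf j$. Symmetrize and sum over at most $16^n$ trees. ∎

### 4.3 Compression of One Block

Put $m_0=2^{j_0}$. The block $H_{\mathbf j}h_n$ lies in the space $E_{\mathbf j}$ of functions in the range of $H_{\mathbf j}$ that are symmetric in the variables of level $0$. Counting monomials gives
$$\dim E_{\mathbf j}\le D_{\mathbf j}:=(n+1)^{m_0}2^{|\mathbf j|}.$$
Each $H_{j_l}$ has rank at most $m_{\mathbf j}:=m_02^{j_1^*}$.

A feedback kernel is tested only against products. The relevant norm is therefore
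$$\|h\|_\vee:=\sup_{\|z_l\|_2\le1}|\langle h,z_1\otimes\dots\otimes z_n\rangle|\le\|h\|_2 .$$
For an absolute constant $C_0\ge1$, define
$$\eta_{\mathbf j}(q)=\begin{cases}0,&q\ge D_{\mathbf j},\\[2pt] \min\big\{1,\ C_0n\sqrt{m_{\mathbf j}/(q+1)}\big\},&q<D_{\mathbf j}.\end{cases}$$

**Lemma 3 (Block compression).** If $C_0$ is large enough, then for each integer $q\ge0$ there is a subspace $S\subset E_{\mathbf j}$ of dimension at most $q$ with the following property. Every $h\in E_{\mathbf j}$ has an approximant $\hat h\in S$ with
$$\|h-\hat h\|_\vee\le\eta_{\mathbf j}(q)\|h\|_2.\tag{12}$$

*Proof.* If $\eta_{\mathbf j}(q)=0$, take $S=E_{\mathbf j}$. If $\eta_{\mathbf j}(q)=1$, take $S=\{0\}$.

Otherwise, choose a $1/(2n)$-net of the unit sphere in the range of each $H_{j_l}$, with at most $(1+4n)^{m_{\mathbf j}}$ points. Replacing factors one at a time shows that $\|h\|_\vee$ is at most twice the maximum over products of net points. For a standard Gaussian $g\in E_{\mathbf j}$, each such pairing has variance at most $1$. Hence
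$$\mathbb E\|g\|_\vee\le2\sqrt{2\log\big(2(1+4n)^{nm_{\mathbf j}}\big)}\le Cn\sqrt{m_{\mathbf j}}.$$
Apply the Pajor–Tomczak-Jaegermann inequality. ∎

For $u\in\mathcal V(R,L_u)$, we have $\prod_l\|H_{j_l}u\|_2\le R^n\ell^{|\mathbf j|_0}2^{-|\mathbf j|}$. By Lemma 2, replacing $H_{\mathbf j}h_n$ by an element of the range of $H_{\mathbf j}$ that satisfies (12) changes the feedback by at most
$$\epsilon_{\mathbf j}(q):=\eta_{\mathbf j}(q)\,(\Gamma R)^n\ell^{|\mathbf j|_0}\,2^{-|\mathbf j|-\varrho(\mathbf j)}.\tag{13}$$

### 4.4 Distribution of the Budget

Distributing dimensions over scales is the discretization method of Maiorov, and the gain of half a power from Euclidean widths goes back to Kashin; see [19]. Summation over the dyadic blocks of a power series, starting from a high base level, also appears in [7].

**Lemma 4 (Allocation).** Let $R\le R_*$, or let $R$ be arbitrary and restrict all sums to $n\le J$. For each $p\ge1$, there are integers $q_{\mathbf j}\ge0$ with
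$$\sum_{\mathbf j}n\,q_{\mathbf j}\le p,\qquad\sum_{\mathbf j}\epsilon_{\mathbf j}(q_{\mathbf j})\le Cp^{-\alpha}.$$
For $N=\infty$, this holds with $\alpha=3/2-\delta$.

*Proof.* First let $N$ be finite, so that $\alpha=3/2+\delta$. Put $\lambda=\log_2p$ and
$$\gamma(\mathbf j)=\sum_{l\le N}(j_1^*-j_l^*)+\sum_{l>N}j_l^*,\qquad A_{\mathbf j}=(\Gamma R)^n\ell^{|\mathbf j|_0}\,2^{-\delta\gamma(\mathbf j)-\left||\mathbf j|-\lambda\right|}.$$
The definitions give the identity
$$\tfrac12j_1^*-\varrho(\mathbf j)+\delta|\mathbf j|=-\delta\gamma(\mathbf j).\tag{14}$$

*Summability.* We claim that for each $b\ge0$,
$$S_b:=\sup_{\lambda\ge0}\sum_{\mathbf j}(n+1)^bA_{\mathbf j}^{1/4}<\infty .$$
Fix $n$ and put $r=\min(n,N)$. An index $\mathbf j$ is determined by the positions of its $r$ largest entries, the other entries, the gaps $j_1^*-j_l^*$ for $2\le l\le r$, and the value $j_1^*$.

There are at most $n^N$ choices of positions, and the largest entries contribute at most $N$ factors $\ell$. With everything else fixed, distinct values of $j_1^*$ give distinct integers $|\mathbf j|$. The sum over $j_1^*$ is therefore bounded independently of $\lambda$. Each gap contributes a convergent geometric series. By (9), each remaining entry contributes a sum of at most $2$.

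Thus $\sum_{\mathbf j\in\mathbb L^n}A_{\mathbf j}^{1/4}\le Cn^N(16\Gamma R)^{n/4}$. Since $16\Gamma R_*<1$, the claim follows under either hypothesis.

*Allocation.* Set $\omega_{\mathbf j}=A_{\mathbf j}^{1/4}/S_1\le1$ and $q_{\mathbf j}=\lfloor p\omega_{\mathbf j}\rfloor$. Then $\sum nq_{\mathbf j}\le p$.

Only blocks with $q_{\mathbf j}+1\le D_{\mathbf j}$ contribute an error. For such a block, take $\beta=\alpha+1$ if $|\mathbf j|\le\lambda$, and $\beta=\alpha-1$ otherwise. As $1/2\le\beta\le3$,
$$(q_{\mathbf j}+1)^{-1/2}\le D_{\mathbf j}^{\beta-1/2}(p\omega_{\mathbf j})^{-\beta}\le(n+1)^{3m_0}\,2^{(1+\delta)|\mathbf j|-\left||\mathbf j|-\lambda\right|}\,p^{-\alpha}\omega_{\mathbf j}^{-3}.$$
Insert this into (13) and use (14):
$$\epsilon_{\mathbf j}(q_{\mathbf j})\le C(n+1)^{3m_0+1}A_{\mathbf j}\,\omega_{\mathbf j}^{-3}p^{-\alpha}=CS_1^3(n+1)^{3m_0+1}A_{\mathbf j}^{1/4}p^{-\alpha}.$$
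Summation proves the lemma for finite $N$.

*Infinite order.* Take $\beta=\alpha=3/2-\delta$ and $A_{\mathbf j}=(\Gamma R)^n\ell^{|\mathbf j|_0}2^{-\delta|\mathbf j|}$. Summability follows directly from (9). The exponent of $2$ in the error estimate is now $-j_1^*/2-\delta|\mathbf j|\le-\delta|\mathbf j|$, so the last display holds again. ∎

### 4.5 A Family of Hard Plants

Let $N$ be finite. Fix $T\in(1,2)$, and put $\tau=T-1$ and $\mu=\min(\tau,1-\tau)/4$. We construct plants whose nonlinearity begins to act only after the input at time $\tau$ has been chosen.

For $m\ge1$, divide $[1-\mu,1]$ into $Nm$ equal intervals $I_{l,i}$, with $l\le N$ and $i\le m$. Label them so that each $I_{l,i}$ lies to the right of every $I_{l+1,i'}$. Let $\phi_{l,i}(y)=\operatorname{dist}(y,\mathbb R\setminus I_{l,i})$.

Put $M=m^N$. For $\sigma\in[-1,1]^M$ and $z_1,\dots,z_N\in[-1,1]^m$, define
$$\Theta_\sigma(\eta)=\sum_{\mathbf i}\sigma_{\mathbf i}\min_l\phi_{l,i_l}(\eta_l),\qquad u_z=c_2\sum_{l,i}z_{l,i}\phi_{l,i},\qquad Z=z_1\otimes\dots\otimes z_N,$$
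where $c_2=\min(R,R_*,L_u)$. The summands of $\Theta_\sigma$ are supported on cubes with disjoint interiors, so $\Theta_\sigma$ is 1-Lipschitz. Likewise, $u_z\in\mathcal V(R,L_u)$.

The plant $\mathbf f_\sigma$ has $f_n=0$ for $n<N$, and
$$f_N(x,\xi)=\chi(x)\,\Theta_\sigma\big(\xi+(T-x)\mathbf 1\big),\qquad\chi(x)=c_1\operatorname{dist}\big(x,\mathbb R\setminus[\tau+\mu,\tau+2\mu]\big).$$
With $c_1=\min(B_f,L_f)/(1+\sqrt{N+1})$, it belongs to $\mathcal F_N$.

**Lemma 5 (Exact response).** Start $\mathbf f_\sigma$ from $u_z$, with any bounded input. On $[0,\tau+\mu]$, the solution is $\bar u(x+t)$, whatever $\sigma$ is. If the solution exists up to time $T$, then
$$u(0,T)=U(\tau)+c_*m^{-2N-1}\langle\sigma,Z\rangle,\tag{15}$$
where $c_*>0$ does not depend on $m,\sigma,z$ or $U$. Moreover, for $\tilde u_z=u_z(\cdot+\tau)\in\mathcal V(R,L_u)$ and every $J\ge N$,
$$\mathcal U(\mathbf f_\sigma,\tilde u_z)=\mathcal U_J(\mathbf f_\sigma,\tilde u_z)=-c_*m^{-2N-1}\langle\sigma,Z\rangle.\tag{16}$$

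*Proof.* On the support of $f_N$, the $\xi_i$ are in decreasing order, and
$$\xi_i\in[x-\tau-\mu,\ x-\tau]\subset[0,2\mu].$$
For $t\le1-3\mu$ and $\xi\le2\mu$, we have $\bar u(\xi+t)=0$. So $F$ vanishes on the free transport solution $\bar u(x+t)$ up to time $1-3\mu\ge\tau+\mu$. Uniqueness gives the first claim.

Consequently $F[u(\cdot,t)](x)\ne0$ requires $t>1-3\mu$ and $x\ge\tau+\mu$, hence $x+t>1$. By (2), $u(x,t)=u_z(x+t)$ whenever $x+t\le1$.

On the characteristic $x+t=T$, the nonlinearity reads only points with $\xi_i+t\le1$. There it equals $\chi(x)\langle\Theta_\sigma,u_z^{\otimes N}\rangle$. In this inner product, the cube $\mathbf i$ contributes $\sigma_{\mathbf i}Z_{\mathbf i}$ times a fixed positive multiple of $m^{-2N-1}$. One power comes from the minimum, $N$ from the state factors, and $N$ from the volume. Integration along the characteristic gives (15).

Now take $U\equiv0$. By (7), equation (2) is a contraction on functions bounded by $2R_*$, so the solution exists for all time. It satisfies $u(\cdot,\tau)=\tilde u_z$, and $v(y,s)=u(y-s,\tau+s)$ solves (3) with this datum. Since $\tilde u_z(1)=0$, equations (4) and (15) give (16) for $\mathcal U$. The result is homogeneous of degree $N$ in $z$, so all other homogeneous terms vanish at $\tilde u_z$. ∎

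**Lemma 6 (Two plants with one description).** Let $m=\lceil(8p)^{1/N}\rceil$. For every $\mathsf e:\mathcal F_N\to\{0,1\}^p$, there are $\sigma,\sigma',z$ with
$$\mathsf e(\mathbf f_\sigma)=\mathsf e(\mathbf f_{\sigma'}),\qquad m^{-2N-1}|\langle\sigma-\sigma',Z\rangle|\ge cp^{-\alpha}.$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. Some fiber of $\sigma\mapsto\mathsf e(\mathbf f_\sigma)$ contains a fraction at least $2^{-p}>e^{-M/8}$. It therefore contains $\sigma,\sigma'$ that differ in at least $M/4$ entries.

The Bohnenblust–Hille inequality gives $z$ with $|\langle\sigma-\sigma',Z\rangle|\ge cm^{(N+1)/2}$. Finally, $m^{-(3N+1)/2}\ge cp^{-\alpha}$. ∎

### 4.6 Completing the Proof of Theorem 1

*Upper bounds.* Apply Lemma 3 to each block $H_{\mathbf j}h_n$, with the budgets of Lemma 4. Call the approximants $\hat h_{\mathbf j}$, and put
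$$\widehat{\mathcal U}(\mathbf f,u)=\sum_{\mathbf j}\langle\hat h_{\mathbf j},u^{\otimes n}\rangle.\tag{17}$$
The subspaces do not depend on $\mathbf f$, and their dimensions sum to at most $p$. Expanding in their bases writes (17) as a sum of at most $p$ products. By (13) and Lemma 4, $d_p\le Cp^{-\alpha}$.

The plant class is compact under uniform convergence of each coefficient, by Arzelà–Ascoli. The tree series converges uniformly, so $\mathbf f\mapsto\mathcal U(\mathbf f,\cdot)$ is continuous into the bounded functions on $\mathcal V(R,L_u)$. Its image is compact, with Kolmogorov widths $d_p$ and entropy numbers $e_p$. Carl's inequality gives $e_p\le Cp^{-\alpha}$.

*Lower bounds.* Take $T=3/2$. Lemma 6 and (16) give $e_p\ge cp^{-\alpha}$. Now apply Carl's inequality with $r=2\alpha$. Using the upper bound on $d_k$ for $k\le p$, and monotonicity for $k>p$, we get for $n\ge p$
$$cn^\alpha\le C\max\{(p+1)^\alpha,\ (n+1)^{2\alpha}d_p\}.$$
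Taking $n$ to be a large fixed multiple of $p$ gives $d_p\ge cp^{-\alpha}$.

*Linear measurements.* Let $\mathsf e$ be linear, and take $m=\lceil(2p)^{1/N}\rceil$. Let $\Pi$ be the orthogonal projection onto the kernel of the linear map $\sigma\mapsto\mathsf e(\mathbf f_\sigma)$. Its rank is at least $M/2$.

Choose the entries of $z$ as independent uniform signs. Then $\mathbb EZZ^\top=I$, so $\mathbb E\langle\Pi Z,Z\rangle\ge M/2$. Each coordinate of $\Pi Z$ is a polynomial of degree at most $N$ with $L^2$ norm at most $1$. Bonami's inequality with $q=2+\log M$ gives $\mathbb E\|\Pi Z\|_\infty\le C(\log M)^{N/2}$.

Hence, for some $z$ with $\Pi Z\neq0$, the array $\sigma=\Pi Z/\|\Pi Z\|_\infty$ satisfies
$$\langle\sigma,Z\rangle\ge cM(\log M)^{-N/2}.$$
The plants $\mathbf f_{\pm\sigma}$ have the same measurements, and (16) gives (6). This proves (a).

The same argument proves (b), since Lemma 4 and (16) cover truncations. For (c), the upper bounds hold with exponent $3/2-\delta$ for arbitrarily small $\delta$. The lower bounds follow from (a), because $\mathcal F_\infty$ contains a class $\mathcal F_N$, with suitably small $B_f,L_f$, for every finite $N$. ∎

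## 5 Neural Operator Approximation

The stability theorem of [3] assumes that the surrogate has gain below one. The optimal surrogates can be chosen with this property.

**Theorem 2 (Optimal surrogates with small gain).** Let $N<\infty$, $R\le R_*$ and $p\ge1$.

(a) There is a surrogate $\sum_{i\le p}a_i(\mathbf f)b_i(u)$ with error at most $Cp^{-\alpha}$ on $\mathcal F_N\times\mathcal V(R,L_u)$ that satisfies (7) for every $\mathbf f$. The $a_i$ are continuous. The $b_i$ are polynomials in the averages of $u$ over $O(p)$ equal cells.

(b) For each $\mathbf f\in\mathcal F_N$, there is a polynomial in those averages that satisfies (7), approximates $\mathcal U(\mathbf f,\cdot)$ within $Cp^{-\alpha}$ on $\mathcal V(R,L_u)$, and can be evaluated with $O(p)$ arithmetic operations once its coefficients are stored.

*Proof.* (a) Use (17). By (12), $\|\hat h_{\mathbf j}\|_\vee\le2\|H_{\mathbf j}h_n\|_2$. Since $\varrho(\mathbf j)\ge|\mathbf j|/N$, Lemma 2 and (9) give
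$$\sum_{\mathbf j\in\mathbb L^n}\|\hat h_{\mathbf j}\|_\vee\le2\Gamma^n\Big(1+\sum_{j>j_0}2^{-j/N}\Big)^n\le2(2\Gamma)^n.$$
Now (8) gives (7).

A block is retained only if $\eta_{\mathbf j}(q_{\mathbf j})<1$. This forces $2^{j_1^*}\le q_{\mathbf j}\le p$, so at most $\max(p,m_0)$ cells are needed.

To obtain continuous coefficients, cover $\mathcal F_N$ by finitely many open sets on which $\mathcal U(\mathbf f,\cdot)$ varies by at most $p^{-\alpha}$. Choose one plant in each set, and combine their surrogates with a partition of unity. The functions $b_i$ are unchanged, and convex combinations preserve (7).

(b) We replace Lemma 3 by the greedy approximation of [20, 21]. Discard a block if $\eta_{\mathbf j}(q_{\mathbf j})=1$. Keep it whole if $q_{\mathbf j}\ge D_{\mathbf j}$; it then has at most $q_{\mathbf j}$ monomials of degree $n$.

For any other block $h$, start with $r_0=h$. Obtain $r_{i+1}$ from $r_i$ by subtracting its projection onto a unit product that attains $\|r_i\|_\vee$. Then
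$$\|r_{i+1}\|_2^2=\|r_i\|_2^2-\|r_i\|_\vee^2 .$$
With $s=\lfloor q_{\mathbf j}/(nm_{\mathbf j})\rfloor$, some $i\le s$ therefore satisfies
$$\|r_i\|_\vee\le\frac{\|h\|_2}{\sqrt{s+1}}\le\sqrt{\frac{nm_{\mathbf j}}{q_{\mathbf j}+1}}\,\|h\|_2 .$$
Thus $\hat h=h-r_i$ is a sum of at most $s$ products and satisfies (12). The error and gain estimates follow as before.

Each block costs $O(nq_{\mathbf j})$ operations, and the Haar transform of the cell averages costs $O(p)$. By Lemma 4, the total is $O(p)$. ∎

The functionals $a_i$ and $b_i$ are continuous on compact sets, so they can be uniformly approximated by neural networks [22]. A MIONet of latent width $p$ therefore attains error $O(p^{-\alpha})$. By Theorem 1, no choice of branch networks improves this order.

## 6 Closed Loop and Target System

From now on, $N$ is finite. Fix $T\in(1,2)$ and put $\tau=T-1$. Let $G$ be a scalar map satisfying (7), extended to all bounded states by clipping its argument to $[-R_*,R_*]$. We apply
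$$U(t)=G(u(\cdot,t))+(1-t/\tau)_+\big(u_0(1)-G(u_0)\big).\tag{18}$$
The second term is the usual fading correction that makes the input compatible with the initial state.

Consider a solution bounded by $R_*$, and let $w=u-K[u]$. For each $t$, the function $v(y,s)=u(y-s,t+s)$ solves (3) with datum $u(\cdot,t)$. Hence $w(x,t)=u(0,t+x)$, and
$$w(x,t)=w(1,t+x-1)\quad(t+x\ge1),\qquad w(1,t)=U(t)-\mathcal U(\mathbf f,u(\cdot,t)).\tag{19}$$
By (7), $\|K[u]\|_\infty\le\|u\|_\infty/8$, so
$$\|u(\cdot,t)\|_\infty\le\tfrac87\|w(\cdot,t)\|_\infty.\tag{20}$$

## 7 Optimal Residual under Limited Plant Information

A controller need not imitate $\mathcal U$. It could also identify the plant while running, as in [23]. The next definition allows this.

**Definition 3 (Controller with $p$ prior bits).** Such a controller consists of a map $\mathsf e:\mathcal F_N\to\{0,1\}^p$ and a deterministic rule. The rule gives $U(t)$ from $\mathsf e(\mathbf f)$, $t$, and the complete noiseless history $u|_{[0,1]\times[0,t]}$. For each $\mathbf f\in\mathcal F_N$ and $u_0\in\mathcal V(R_0,L_0)$, the closed loop must have exactly one solution on every finite interval $[0,t_1]$. The optimal residual is
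$$\mathcal R_p(T)=\inf_{\text{controllers}}\ \sup_{\mathbf f,\,u_0}\ \sup_{t\ge T}\|u(\cdot,t)\|_\infty .$$

**Theorem 3 (Sharp closed-loop residual).** Let $2\le N<\infty$, $T\in(1,2)$, $0<R_0\le R_*/2$ and $L_0>0$. Put $L_u=2(L_0+R_*/\tau+2R_*)$.

(i) *(Invariance and stability.)* For $\mathbf f\in\mathcal F_N$, $u_0\in\mathcal V(R_0,L_0)$ and $G$ satisfying (7), the loop (18) has a unique global solution. For all $t\ge0$,
$$u(\cdot,t)\in\mathcal V(R_*,L_u),\qquad\|u(\cdot,t)\|_\infty\le\tfrac32\|u_0\|_\infty .$$

(ii) *(Residual.)* Suppose also that $|G-\mathcal U(\mathbf f,\cdot)|\le\varepsilon$ on $\mathcal V(R_*,L_u)$. Then $Y_k=\sup_{t\ge T+k}\|u(\cdot,t)\|_\infty$ satisfies
$$Y_0\le\tfrac87\varepsilon,\qquad Y_{k+1}\le3\kappa Y_k^2\le\tfrac38Y_k .$$
In particular, the surrogates of Theorem 2 for this state class give $Y_0\le Cp^{-\alpha}$ and convergence to zero.

(iii) *(Optimality.)* There are $c,C>0$, independent of $p\ge1$, such that
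$$c\,p^{-(3N+1)/(2N)}\le\mathcal R_p(T)\le C\,p^{-(3N+1)/(2N)}.$$

**Remark 3.** The Lipschitz bound on the trajectory is a hypothesis in [3]. For the feedback (18), it is a conclusion.

**Remark 4.** Apart from its endpoints, the interval $(1,2)$ in (iii) cannot be enlarged. For $T<1$, the plant $\mathbf f=0$ with $u_0\equiv R_0$ gives $\mathcal R_p(T)\ge R_0$. For $T>2$, the bound on $Y_1$, applied to the controller constructed below, gives $\mathcal R_p(T)=O(p^{-2\alpha})$.

## 8 Proof of Theorem 3

*(i) Invariance and stability.* Let $X$ be the set of functions on $[0,1]\times[0,\infty)$ that equal $u_0$ at $t=0$, are bounded by $R_*$, and are $L_u$-Lipschitz for the distance $|x-x'|+|t-t'|$. This set is nonempty and complete in the supremum norm. Let $\Phi u$ be the right side of (2), with $U$ given by (18).

On the ball of radius $R_*$, both $F$ and $G$ vanish at zero and have Lipschitz constant at most $1/8$. The integral in (2) has length at most one. Hence $\Phi$ has Lipschitz constant at most $1/4$, and
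$$\sup|\Phi u|\le\tfrac98\|u_0\|_\infty+\tfrac14\sup|u|\le R_*.\tag{21}$$

For $u\in X$, the input satisfies $U(0)=u_0(1)$ and $\operatorname{Lip}(U)\le L_u/8+R_*/\tau$. Thus
$$\operatorname{Lip}(\bar u)\le L_0+L_u/8+R_*/\tau .$$
Writing $F[u](x)=\sum_n\int_{[0,x]^n}\tilde f_n\,u^{\otimes n}$ shows that its Lipschitz constant in $x$ is at most $\sum_{n\ge2}(n+1)(\Lambda R_*)^n\le R_*$. Also $|F[u]|\le R_*/8$. Accounting for the integrand and both limits, the integral in (2) is $2R_*$-Lipschitz.

It follows that $\operatorname{Lip}(\Phi u)\le L_u/8+L_u/2\le L_u$. So $\Phi$ maps $X$ into itself and has a fixed point. Inequality (21) gives the factor $3/2$.

Finally, take two bounded solutions on a finite interval, and let $D(t)$ be their supremum distance up to time $t$. The clipped map $G$ is globally $1/8$-Lipschitz, so $D(t)\le D(t)/8+C\int_0^tD$. Gronwall's inequality gives uniqueness.

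*(ii) Residual.* For $t\ge\tau$, the correction in (18) vanishes. By (i), (7) and (19),
$$|w(1,t)|\le\min\{\varepsilon,\ 2\kappa\|u(\cdot,t)\|_\infty^2\}.$$
Equations (19) and (20) give $Y_0\le8\varepsilon/7$ and $Y_{k+1}\le\frac{16}7\kappa Y_k^2$. The remaining inequality follows from $\kappa Y_k\le\kappa R_*=1/8$.

*(iii) Upper bound.* Apply Theorem 1 on $\mathcal V(R_*,L_u)$, and take an encoder and decoder with error at most $Cp^{-\alpha}$. For each message that occurs, store one plant $\mathbf f'$ with that message. The map $G=\mathcal U(\mathbf f',\cdot)$ satisfies (7), and is within $2Cp^{-\alpha}$ of the exact feedback of every plant with the same message. Part (ii) gives the upper bound.

*(iii) Lower bound.* Fix any controller with $p$ prior bits. Use the family of Section 4.5 for the given $T$ and the state class $\mathcal V(R_0,L_0)$. Choose $\sigma,\sigma',z$ by Lemma 6. Let $u$ and $u'$ be the closed-loop solutions for $\mathbf f_\sigma$ and $\mathbf f_{\sigma'}$, both starting from $u_z$.

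By Lemma 5, on $[0,\tau+\mu]$ the function $u$ solves the equations of both plants with the same input. The two messages agree. Thus $u$ is also a closed-loop solution for $\mathbf f_{\sigma'}$ on that interval. By uniqueness, the two inputs coincide there.

Subtracting the two instances of (15) gives
$$|u(0,T)-u'(0,T)|=c_*m^{-2N-1}|\langle\sigma-\sigma',Z\rangle|\ge cp^{-\alpha}.$$
At least one of the two states therefore has norm at least $cp^{-\alpha}/2$ at time $T$.

The same holds for the essential supremum. For $x\in[0,\mu]$, the input terms in (2) cancel, so $u(x,T)-u'(x,T)$ is continuous there. ∎

## 9 Conclusion

For Lipschitz plants of order $N$ and Lipschitz states of small amplitude, approximating the exact linearizer to accuracy $\varepsilon$ requires latent width, or a number of plant bits, of order $\varepsilon^{-2N/(3N+1)}$. The infinite Volterra series has the same rate as its truncation at the order of the plant. For settling times between one and two transit times, no deterministic causal controller improves the bit rate, even with noiseless observation of the whole state.

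These results measure what passes from the plant to the loop. They do not bound the offline cost of computing the encoding or the size of the network that computes it. The radius $R_*$ and the constants are not optimized, and the sharp closed-loop exponent for $T\ge2$ remains open.
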